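\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{{\rm D}_{\rm KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\hd}{\operatorname{head}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{PAC-Bayesian Generalization Bounds for Graph Convolutional Networks on Growing Graphs: The Minimax Rate Is $\log n/\sqrt{n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

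\begin{document}
\maketitle

\begin{abstract}
Graph neural networks are often trained on a growing graph and then applied to the nodes that arrive next. The features, label and edges of such a node depend on the graph that it joins, so the data need not be exchangeable, stationary or mixing. We prove that learning is nevertheless almost as easy as it is from independent data. We consider every evolution in which an arriving node inspects a bounded number of random nodes, edges and neighbors, and then acts on what it saw by an arbitrary unknown rule. This covers preferential attachment, triadic closure and homophily. For graph convolutional networks of any depth, and for arbitrary networks with neighbor sampling, we prove PAC-Bayesian bounds of order $\log n\sqrt{{\rm KL}/n}$ for the risk at the next node, with no condition on the degrees and no discrepancy term. If edges may also be deleted, $\log n$ becomes $\log^{3/2}n$. The bounds use an empirical risk that extrapolates past losses with signed weights. We show that the usual empirical risk is inconsistent, that averages with nonnegative weights cannot beat $n^{-1/3}$, and that no learner can remove the factor $\log n$. The main step is to prove that the expected local statistics of every such growth process behave like analytic functions of time.
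\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) represent a node by repeatedly combining its features with those of its neighbors. Graph convolutional networks (GCNs) \citep{Kipf2017} and their neighbor-sampling variants \citep{Hamilton2017} are standard models for classifying the nodes of citation, social and transaction networks. These networks grow. A model is fitted to the graph as it stands, and is then used on the papers, users or accounts that arrive later. An arriving node is not an independent sample. It finds its neighbors through the existing edges, and its features and label depend on whom it found.

Most generalization theory for node classification is transductive and keeps the graph fixed \citep{Oono2020,Esser2021}. The inductive bounds of \citet{Vasileiou2025} require many independent graphs. \citet{Keriven2026} learn from a single graph. Their risk is the limiting average loss over a fresh graph from the same model, and their rates concern latent position models, whose nodes are i.i.d. The problem of the \emph{next node of the same graph} was studied by \citet{Tang2025}, who prove PAC-Bayesian bounds for one-layer and two-layer GCNs with dependent and non-identically distributed nodes. They take the edges of the new node to be independent of the node data. For two layers, they need the squared Frobenius norm of the normalized adjacency matrix to be $o(n)$. Their bounds also contain total variation terms, for dependence, drift and the law of the new edges, that need not vanish as $n$ grows. They ask whether the independence assumption and the matrix norm can be removed. Behind these questions lies a basic one: can a GNN be learned from a graph that generates its own growth, and at what rate?

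In this work, we answer this question for all \emph{local rules}. Under such a rule, each arriving node makes a bounded number of random draws of nodes, edges and neighbors. Its features, its label and the changes to the edges are then an arbitrary random function of what it saw. The learner knows only a bound on the number of draws, and the initial graph is arbitrary. We prove PAC-Bayesian bounds of order $\log n\sqrt{\KL/n}$ for GCNs of every depth and for all networks that sample their neighbors, and we prove a matching minimax lower bound. When edges may also be deleted, the upper bounds hold with $\log^{3/2}n$ in place of $\log n$.

The rate is faster than one might expect. The risk can drift by order $1/n$ per step, and for drift of this size the optimal rate in general is $n^{-1/3}$ \citep{Bartlett1992,Barve1997,Mohri2012}. We show that the drift produced by local growth is special. The $k$-th time difference of the expected risk is at most of order $k!\,(C/n)^k$ for every $k$, whatever hubs or short cycles the graph contains. One can therefore fit a polynomial of degree about $\log n$ to the losses of recent arrivals and extrapolate it by one step. The proof uses a cumulant expansion of the growth process, together with a calculus of finite differences that passes through the layers of a network.

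Section~\ref{sec:pre} gives the notation, the model and the assumptions. Section~\ref{sec:main} states the results, and Section~\ref{sec:dis} discusses their limits. All proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations of Probability Theory}

We write $[n]=\{1,\dots,n\}$, and $\Pi(A)$ for the set of partitions of a finite set $A$. The empty set has one partition, which has no blocks. The Kullback--Leibler divergence is $\KL(Q\|P)$. A random variable $Z$ is $\sigma$-sub-Gaussian if $\E e^{\lambda Z}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. By H\"older's inequality, a sum of $\sigma_j$-sub-Gaussian variables is $(\sum_j\sigma_j)$-sub-Gaussian, however they depend on each other. All spaces of marks and parameters are standard Borel, and all maps are measurable.

\subsection{Notations of Growing Graphs and Problem Setting}

Graphs are finite and undirected, and may have parallel edges. Each node $v$ carries a fixed \emph{mark}, which consists of features $X_v$, a label $Y_v$ and any number of hidden variables. An edge between distinct nodes is a pair of opposite \emph{arcs} $e,\bar e$. As is usual for GCNs, every node also has one loop. This is a single arc with $\bar e=e$, and it is never deleted.

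We use three kinds of \emph{lists}: the list $\sV$ of all loops, the list $\sE$ of all arcs, and the list $\sL_v$ of arcs leaving $v$. Put $d_v=|\sL_v|$. A \emph{draw} from a list returns a uniformly random arc of it. The head of this arc is a uniform node in the case of $\sV$, a node chosen in proportion to $d_v$ in the case of $\sE$, and one step of the random walk from $v$ in the case of $\sL_v$.

\begin{definition}\label{def:rule}
A \emph{local rule of size $r\ge1$} turns a graph $G$ into a random graph $G^+$ with one more node $v^+$, in two stages.
\begin{enumerate}
\item It draws arcs $e_1,\dots,e_r$ in turn, with heads $u_1,\dots,u_r$. The arc $e_i$ is drawn from one of $\sV,\sE,\sL_{u_1},\dots,\sL_{u_{i-1}}$, and the rule fixes in advance which of these options is used.
\item As a function of the marks of $u_1,\dots,u_r$ and of an independent random seed, it chooses the mark of $v^+$, adds at most $r$ edges among $v^+,u_1,\dots,u_r$, and deletes any of the edges $e_1,\dots,e_r$. Requests to add or delete a loop are ignored.
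\end{enumerate}
The rule is \emph{deletion-free} if it never deletes an edge.
\end{definition}

Linking to the head of a draw from $\sV$ gives uniform attachment. Using $\sE$ instead gives an affine version of preferential attachment \citep{Barabasi1999}. Linking also to a random neighbor gives triadic closure, as in \citet{Holme2002}. A node may link only to those candidates that resemble it, take its label by a noisy vote among them, or rewire an edge that it crossed. Such processes need not mix. If a node copies the label of a uniform node, the labels form a P\'olya urn and never forget their start. In preferential attachment with three competing types, the proportions of the types can oscillate forever \citep{Haslegrave2018}.

Let $G_t$ be the graph when it has $t$ nodes, and let $v_t$ be its newest node. A network with parameter $w\in\mathcal W$ outputs $f_w(G,v)$ at the node $v$ of $G$. For a loss $\ell$, the \emph{arrival loss} and the \emph{risk} are
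\[
\ell_t(w)=\ell\big(f_w(G_t,v_t),Y_{v_t}\big),\qquad R(w)=\E\big[\ell_{n+1}(w)\,\big|\,G_t,\ t\le n\big].
\]
If the network is randomized, $\ell_t(w)$ is averaged over its internal randomness. As in \citet{Tang2025}, the risk is conditional on the graph actually observed. We have $R(w)=F_w(G_n)$, where $F_w(G)=\E\,\ell(f_w(G^+,v^+),Y_{v^+})$. The learner sees features, labels and the time-stamped history of the edges, so it can compute the arrival losses up to time $n$.

\subsection{Assumptions}

Our only assumption on how the graph evolves is the following.

\begin{assumption}\label{as:rule}
The graph $G_{n_0}$ is arbitrary, with $1\le n_0\le n/2$. For $t\ge n_0$, the graph $G_{t+1}$ is obtained from $G_t$ by one fixed local rule of size $r$, with fresh randomness at each step.
\end{assumption}

We treat two classes of networks. The first follows the sampling scheme of \citet{Hamilton2017}.

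\begin{assumption}\label{as:samp}
To compute $f_w(G,v)$, the network makes $q\ge1$ draws in a fixed pattern, each from $\sL_v$ or from $\sL_u$ with $u$ the head of an earlier draw. Its output is any function of $w$ and of the features of $v$ and of the $q$ heads. The loss takes values in $[0,1]$.
\end{assumption}

No continuity is required here, so attention, max pooling and the zero-one loss are allowed. The second class is the GCN with full neighborhoods.

\begin{assumption}\label{as:gcn}
We have $f_w(G,v)=f^{(L)}_v$, where $w=(W_1,\dots,W_L)$ and
\[
f^{(0)}_u=X_u,\qquad f^{(l)}_u=\phi\Big(W_l\sum_{e\in\sL_u}\frac{f^{(l-1)}_{\hd(e)}}{\sqrt{d_u\,d_{\hd(e)}}}\Big).
\]
The features satisfy $\|X_u\|_2\le c_x$, and the spectral norms satisfy $\|W_l\|\le c_w$. The activation $\phi$ acts coordinatewise, is $L_\phi$-Lipschitz and vanishes at $0$. The loss takes values in $[0,1]$ and is $L_\ell$-Lipschitz in its first argument.
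\end{assumption}

\section{Main Results}\label{sec:main}

Throughout, $k\ge1$ is an integer chosen by the learner, and
\[
\rho=1\ \text{ for deletion-free rules},\qquad \rho=2r(k+1)+1\ \text{ in general}.
\]

\subsection{Smoothness in Time of Growing Graphs}

Let $TF(G)=\E F(G^+)$ be the transition operator of the rule. Then $(T-I)^kF_w(G)$ is the $k$-th time difference of the expected risk of the process started at $G$.

\begin{theorem}\label{thm:smooth}
Suppose that Assumption~\ref{as:samp} holds. For every local rule of size $r$, every $w$ and every graph $G$ with $t$ nodes,
\[
\big|(T-I)^kF_w(G)\big|\le 2\,k!\,\Big(\frac{256\,r^2(r+q)\rho}{t}\Big)^k .
\]
\end{theorem}

For deletion-free rules, these are the Cauchy estimates of a function that is analytic in a disc of radius proportional to $t$. Their form cannot be improved: if a fixed set of $n_0$ nodes carries a special feature, a uniform node has that feature with probability $n_0/t$, which has a pole at distance $t$.

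The idea is that $k$ steps contribute to a $k$-th difference only if each of them interacts with a later step or with the final evaluation. A step hits a hub $v$ with probability up to order $d_v/t$, but it changes a draw at $v$ only by order $1/d_v$. Each interaction therefore costs order $1/t$, whatever the degrees are. The difficulty is to preserve this cancellation along chains of steps that use each other's edges. We do so with a cumulant expansion, in the spirit of Wild sums and cluster expansions \citep{Wild1951,Ruelle1969}. Hierarchies of equations for subgraph counts under random graph rewriting were derived by \citet{Danos2020}. Such hierarchies generally do not close, and Theorem~\ref{thm:smooth} bounds all orders without closing them.

\subsection{Generalization Bounds for Networks with Neighbor Sampling}

Given numbers $(y_t)$ and a window length $m\ge k$, fit a polynomial in $t$ of degree less than $k$ to $y_{n-m+1},\dots,y_n$ by least squares. Let $\Ext_m[y_t]$ be its value at $t=n+1$. Thus
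\[
\Ext_m[y_t]=\sum_{t=n-m+1}^n a_ty_t ,
\]
where the weights $a_t$ sum to one and do not depend on the data. In general they have both signs.

\begin{theorem}\label{thm:samp}
Suppose that Assumptions~\ref{as:rule} and~\ref{as:samp} hold, and that
$m=\lfloor n/(1024r^2(r+q)\rho)\rfloor\ge4k^2$. Put $\widehat R(w)=\Ext_m[\ell_t(w)]$. Let $P$ be a prior on $\mathcal W$ that does not depend on the data, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every posterior $Q$ satisfies
\begin{equation}\label{eq:main}
\Big|\E_{W\sim Q}\big[R(W)-\widehat R(W)\big]\Big|\le Ck\left(\sqrt{\frac{\rho\,\big(\KL(Q\|P)+\log(2/\delta)\big)}{n}}+2^{-k}\right),
\end{equation}
where $C$ is an absolute constant times $(r+q)^5$.
\end{theorem}

With $k=\lceil\log_2n\rceil$, the right side is of order
\[
\log n\,\sqrt{\frac{\KL(Q\|P)+\log(2/\delta)}{n}}
\]
for deletion-free rules, and larger by a factor of order $\sqrt{\log n}$ in general. Bounds for general non-stationary data contain a discrepancy or drift term, which has to be assumed small \citep{Kuznetsov2015,Tang2025,Brock2026}. Eq.~\eqref{eq:main} has no such term. Least-squares extrapolation of analytic functions is classical; see \citet{Demanet2019}. What is new is that it applies to a growing graph without any smoothness assumption on the rule.

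\subsection{Generalization Bounds for GCNs of Any Depth}

Full neighborhoods cause a further difficulty. The average over the neighbors of a hub has almost no noise, so the risk can have a kink when this average crosses a kink of the activation. We handle this by writing the network as a telescoping sum of smoothed networks, as in multilevel Monte Carlo \citep{Giles2008}. Finer terms are less smooth in time and need shorter windows, but they are also smaller.

Put $g^{(l)}_u=f^{(l)}_u/\sqrt{d_u}$ and $\lambda_u=\log d_u$. Let $\pr$ be the projection onto the Euclidean ball of radius $c_x\max(1,L_\phi c_w)^L$. For $l\in[L]$, define
\begin{gather*}
\Phi_0(y,\lambda)=e^{-\max(\lambda,0)/2}\pr(y),\qquad
\Phi_l(y,\lambda)=e^{-\lambda/2}\phi\big(e^{\lambda/2}W_l\pr(y)\big),\\
\Phi_{L+1}(y,\lambda)=\ell\big(\min(e^{\lambda/2},\sqrt{r+1})\pr(y),\,Y_v\big).
\end{gather*}
By induction $\|g^{(l)}_u\|_2\le c_x(L_\phi c_w)^l$, and a newly arrived node has $d_v\le r+1$. Hence the loss at a newly arrived node $v$ is the number $\psi(G,v)$ given by
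\begin{equation}\label{eq:rec}
g^{(0)}_u=\Phi_0(X_u,\lambda_u),\quad
g^{(l)}_u=\Phi_l\Big(\frac1{d_u}\sum_{e\in\sL_u}g^{(l-1)}_{\hd(e)},\lambda_u\Big),\quad
\psi(G,v)=\Phi_{L+1}(g^{(L)}_v,\lambda_v).
\end{equation}
Define $\psi_\varepsilon$ by the same recursion, with each of $\Phi_0,\dots,\Phi_{L+1}$ replaced by its convolution with the Gaussian $N(0,\varepsilon^2I)$. Let $\psi^{(0)}=\psi_1$, and let $\psi^{(j)}=\psi_{2^{-j}}-\psi_{2^{-j+1}}$ for $j\ge1$. All these functions depend on $w$.

\begin{theorem}\label{thm:gcn}
Suppose that Assumptions~\ref{as:rule} and~\ref{as:gcn} hold. There are constants $c,C>0$, depending only on $r,L,c_x,c_w,L_\phi,L_\ell$ and the layer dimensions, with the following property. Let $m_j=\lfloor c\,2^{-j}n/\rho\rfloor$, suppose that $m_0\ge4k^2$, and put
\[
\widehat R(w)=\sum_{j\ge0:\ m_j\ge4k^2}\Ext_{m_j}\big[\psi^{(j)}(G_t,v_t)\big].
\]
Then, for every data-independent prior $P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, Eq.~\eqref{eq:main} holds for every posterior $Q$. Both $C$ and $1/c$ grow at most polynomially in $r$.
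\end{theorem}

The depth is arbitrary, the edges may depend on features and labels, and no degree or matrix norm of the graph appears. Theorems~\ref{thm:samp} and~\ref{thm:gcn} also give learning guarantees. If $\mathcal W$ is finite, take $P$ uniform and $Q$ a point mass. A minimizer $\hat w$ of $\widehat R$ then satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:erm}
R(\hat w)-\min_{w\in\mathcal W}R(w)\le 2Ck\Big(\sqrt{\rho\log(2|\mathcal W|/\delta)/n}+2^{-k}\Big).
\end{equation}

The polynomial dependence on $r$ lets us treat rules that make a bounded number of selections by rejection sampling, with acceptance probability bounded below. Examples are attachment exactly in proportion to the degree, from a connected initial graph, and attachment weighted by a fitness that is bounded above and below. Stop each selection after $O(\log n)$ attempts. This gives a local rule of polylogarithmic size whose steps are within $n^{-2}$ of the original ones in total variation. The bounds therefore hold for these rules too, with further logarithmic factors and with $\delta+1/n$ as the failure probability.

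\subsection{Lower Bounds}

The logarithm in Eq.~\eqref{eq:main} is necessary, even for a learner that sees the hidden variables and may use any predictor.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that the following holds for all $d\ge1$ and $n\ge C_0d$. There are an initial graph, a family of deletion-free rules of size $3$ with labels in $\{0,1\}$, and a set $\mathcal W$ of $2^d$ one-layer GCNs such that, for the loss $\min(1,|\hat y-y|)$, every learner $\hat f$ satisfies
\[
\E\Big[R(\hat f)-\min_{w\in\mathcal W}R(w)\Big]\ge c_0\sqrt{\frac dn}\,\log\frac nd
\]
under some rule of the family. On the graphs that these rules produce, the networks in $\mathcal W$ also satisfy Assumption~\ref{as:samp} with $q=1$.
\end{theorem}

For the networks of Theorem~\ref{thm:samp}, Eq.~\eqref{eq:erm} with $k=\lceil\log_2(n/d)\rceil$ matches this bound in both $n$ and $d$. For GCNs of fixed dimensions, it matches in $n$. The minimax rate under deletion-free local growth is therefore $\log n/\sqrt n$, which is exactly one logarithm worse than for i.i.d.\ data.

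Finally, the two most natural empirical risks cannot replace $\widehat R$.

\begin{proposition}\label{prop:neg}
There is an absolute constant $c>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] On the uniform attachment tree with constant marks, there are a fixed one-layer GCN and a Lipschitz loss for which
$\E\big[R(w)-\frac1n\sum_{v\in G_n}\ell(f_w(G_n,v),Y_v)\big]\ge c$.
\item[(b)] There are a deletion-free rule of size $1$, an initial graph and a constant predictor for which
$\E\big(R(w)-\sum_{n_0<t\le n}a_t\ell_t(w)\big)^2\ge c\,n^{-2/3}$
for all deterministic weights $a_t\ge0$ that sum to one.
\end{enumerate}
\end{proposition}

Part (a) shows that a bound centered at the average loss over the current graph, which is the empirical risk of \citet{Tang2025}, must keep a non-vanishing term even for the simplest growth rule. Old nodes have had time to collect neighbors, and the new node has not.

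\section{Discussion and Conclusion}\label{sec:dis}

We have shown that GNNs can be learned from one locally growing graph, without mixing, stationarity or conditions on the topology, and we have determined the rate. Several questions remain.
\begin{itemize}
\item \textbf{Deletions.} When edges may be deleted, our upper and lower bounds differ by a factor $\sqrt{\log n}$. The loss comes from nodes that lose most of their edges within the window.
\item \textbf{Scope of the model.} Marks never change and nodes are never removed. A node depends on the past through random draws, and cannot single out its immediate predecessor. Our model therefore does not contain the Markov chain example of \citet{Tang2025}.
\item \textbf{Information and constants.} The estimator needs time stamps, and we do not know what can be learned from a single snapshot. The constants are not optimized, and those of Theorem~\ref{thm:gcn} grow quickly with the depth. The lower bounds in Theorem~\ref{thm:lower} and Proposition~\ref{prop:neg}(b) use an initial graph with $\lfloor n/2\rfloor$ nodes.
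\end{itemize}

\appendix

\section{Proofs}

\subsection{A Calculus of Finite Differences}

Fix a base graph $G$ with $t$ nodes, and call its nodes, arcs and lists \emph{old}. A \emph{patch} $h$ consists of a finite set of added arcs and a set of deleted old non-loop arcs, both closed under reversal. A patch may bring new marked nodes, whose loops count as added arcs. The endpoints of its added arcs are old nodes or its own new nodes. Let $|h|$ be the number of added and deleted arcs. Patches that occur together always use different names for what they add. We write $h+h'$ for the union of two patches, $G+h$ for the patched graph, and
\[
\nabla_hf(H)=f(H+h)-f(H).
\]

The \emph{load} of a finitely supported nonnegative measure $\mu$ on patches is the maximum of $\int\chi\,d\mu$ over the test functions
\[
\chi_{\sL}(h)=\frac{\#\{\text{arcs that $h$ adds to }\sL\}}{|\sL(G)|},\qquad \chi_e(h)=\one\{h\text{ deletes }e\},
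\]
where $\sL$ is an old list and $e$ is an old arc. Patches are \emph{admissible} together if their numbers of deleted arcs sum to at most the \emph{budget} $\rho-1$. For a function $f$ of patched graphs with values in a normed space, put
\[
[f]_s=\sup\int\one\{h_0,\dots,h_s\text{ admissible}\}\,\big\|\nabla_{h_1}\cdots\nabla_{h_s}f(G+h_0)\big\|\,d\mu_1(h_1)\cdots d\mu_s(h_s).
\]
The supremum is over patches $h_0$ and measures $\mu_i$ of load at most $1$. If $f$ refers to particular new nodes, then $h_0$ ranges over the patches that contain them. For measures with loads $b_i$, the integral is at most $[f]_s\prod_ib_i$. For a family of functions, $[\,\cdot\,]_s$ denotes the supremum over the family. Signed measures carry the $\ell_1$ norm. Define
\[
\|f\|_x=\sum_{s\ge0}[f]_s\frac{x^s}{s!},\qquad |f|_x=\sum_{s\ge1}[f]_s\frac{x^s}{s!},
\]
and write $\preceq$ for coefficientwise inequality of power series in $x$.

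We often \emph{freeze} a patch $h$ and consider $f(\cdot+h)$. In that case the budget is always understood to be reduced by the deletions of $h$, so that $[f(\cdot+h)]_s\le[f]_s$. Reducing the budget never increases a coefficient.

\begin{lemma}\label{lem:calc}
(a) If $f(H)=\sum_ep(H,e)f_e(H)$ for a finitely supported signed measure $p(H,\cdot)$, then $\|f\|_x\preceq\|p\|_x\,\|(f_e)_e\|_x$.

(b) Suppose that, on admissible graphs, $g$ takes values in a convex set on which a smooth map $\Phi$ satisfies $\|D^j\Phi\|\le M_j$ for all $j\ge1$. Then $|\Phi\circ g|_x\preceq\sum_{j\ge1}M_j|g|_x^j/j!$.
\end{lemma}

\begin{proof}
For $B\subseteq[s]$, write $\nabla_B=\prod_{i\in B}\nabla_{h_i}$ and $h_B=\sum_{i\in B}h_i$. Every bilinear product satisfies the Leibniz rule
\begin{equation}\label{eq:leib}
\nabla_{[s]}(p\cdot f)(H)=\sum_{B\subseteq[s]}\nabla_Bp(H)\cdot\nabla_{[s]\setminus B}f(H+h_B).
\end{equation}
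For (a), integrate each term first over the patches outside $B$ and then over those in $B$. Nodes are never deleted, so $H+h_B$ contains the nodes of every $e$ with $\nabla_Bp(H,e)\ne0$.

For (b), it suffices to prove
\[
[\Phi\circ g]_s\le\sum_{\pi\in\Pi([s])}M_{|\pi|}\prod_{B\in\pi}[g]_{|B|}\qquad(s\ge1).
\]
We use induction on $s$, for all $\Phi$, $g$ and budgets at once. Freeze $h_s$, and let $g_\theta=(1-\theta)g+\theta g(\cdot+h_s)$. This function takes values in the same convex set and has $[g_\theta]_j\le[g]_j$. Moreover,
\[
\nabla_{h_s}(\Phi\circ g)=\int_0^1(D\Phi\circ g_\theta)[\nabla_{h_s}g]\,d\theta .
\]
Apply the other $s-1$ differences by Eq.~\eqref{eq:leib}, with $\nabla_{h_s}g$ as the unshifted factor. We get one term for each $B\subseteq[s]$ that contains $s$. Its factors are $\nabla_Bg(H)$ and $\nabla_{[s]\setminus B}(D\Phi\circ g_\theta)(H+h_{B\setminus\{s\}})$. The integral of the second factor over the patches outside $B$ is at most
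\[
\sum_{\pi'\in\Pi([s]\setminus B)}M_{|\pi'|+1}\prod_{B'\in\pi'}[g]_{|B'|}.
\]
This is immediate if $B=[s]$, and otherwise it is the induction hypothesis for $D\Phi$. The first factor then integrates to at most $[g]_{|B|}$. Summing over $B$ gives the claim.
\end{proof}

Let $U_H(\sL,\cdot)$ be the uniform distribution on the list $\sL$ of $H$. Put
\[
\kappa(x)=\frac{1+2\rho(e^x-1)}{1-2\rho(e^x-1)},\qquad\text{so that}\quad \kappa(x)\le1+5\rho x\quad\text{for }0\le\rho x\le\tfrac1{16}.
\]

\begin{lemma}\label{lem:draw}
For every list $\sL$, node $u$ and old arc $e$, the following bounds hold for functions of $H$:
\[
\|U_H(\sL,\cdot)\|_x\preceq\kappa,\qquad |\log d_u(H)|_x\preceq\kappa-1,\qquad \|\one\{e\in H\}\|_x\preceq\kappa .
\]
\end{lemma}

\begin{proof}
An $s$-fold difference of $\one\{e\in H\}$ has modulus at most $1$, and it vanishes unless all $s$ patches delete $e$. Hence $\|\one\{e\in H\}\|_x\preceq e^x\preceq\kappa$.

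The list of a new node of $h_0$ is not changed by other patches, so let $\sL$ be old. Consider the vector $g(H)=\one_{\sL(H)}/|\sL(G)|$ in $\ell_1$. Additions contribute at most $1$ to $[g]_1$ and nothing to the higher coefficients. Deletions contribute at most $1$ to each coefficient. Thus $|g|_x\preceq2(e^x-1)$. On admissible graphs,
\[
|\sL(H)|\ge\max\big(1,|\sL(G)|-\rho+1\big)\ge|\sL(G)|/\rho .
\]
So $g$ lies in the convex set of nonnegative vectors whose sum $\Sigma(g)$ is at least $1/\rho$. On this set, the $j$-th derivatives of $g/\Sigma(g)$ and of $\log\Sigma(g)$ have norm at most $2\,j!\,\rho^j$. Lemma~\ref{lem:calc}(b) bounds $|\cdot|_x$ for both functions by $2\sum_{j\ge1}(2\rho(e^x-1))^j=\kappa-1$.
\end{proof}

Let $p(H,\omega)$ be the probability that the rule, run on $H$, draws the \emph{transcript} $\omega=(e_1,\dots,e_r)$. Put $\Theta=\kappa^{r+2}=\sum_s\Theta_sx^s/s!$. The next lemma is where the degrees cancel.

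\begin{lemma}\label{lem:root}
For every $i\in[r]$, old arc $e$ and frozen patch $h$,
\[
\|p\|_x\preceq\kappa^r,\qquad \|p\,\one\{e_i=e\}\|_x\preceq\frac{\Theta}{t},\qquad \|\nabla_hp\|_x\preceq\frac{2r|h|\,\Theta}{t}.
\]
\end{lemma}

\begin{proof}
A \emph{procedure of length $s$} is a sequence of $s$ operations of two kinds. The first is a draw, in $H$ or in $H+h$, from a list determined by the earlier outcomes. The second discards the run unless a given old arc is in $H$. At the end, a map that does not depend on $H$ either discards the outcomes or turns them into a transcript. By Lemmas~\ref{lem:calc}(a) and~\ref{lem:draw}, the resulting sub-probability measure has $\|\cdot\|_x\preceq\kappa^s$. This proves the first bound.

Let $\sL^{(j)}$ be the list used in draw $j$. Trace draw $i$ back through indices $i_0<\dots<i_s=i$, where $\sL^{(i_0)}=\sW\in\{\sV,\sE\}$ and $\sL^{(i_{a+1})}$ is the list of the head of $e_{i_a}$. An arc is present exactly when its reverse is. Hence, for consecutive arcs,
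\begin{equation}\label{eq:rev}
\prod_{a<s}U_H(\sL^{(i_a)},e_{i_a})=\frac{|\sL^{(i)}(H)|}{t}\cdot\frac{t}{|\sW(H)|}\cdot\iota\cdot\prod_{a<s}U_H(\sL^{(i_{a+1})},\bar e_{i_a}).
\end{equation}
Here $\iota=0$ if $s\ge1$, $\sW=\sV$ and $e_{i_0}$ is not a loop, and $\iota=1$ otherwise. The product on the right describes a walk backwards from the node that owns $\sL^{(i)}$. The factor $t/|\sW(H)|$ is the probability that one extra draw from $\sW$ returns an old loop.

Multiply Eq.~\eqref{eq:rev} by $U_H(\sL^{(i)},e)$ and by the probabilities of the remaining draws. The factor $|\sL^{(i)}(H)|$ cancels. So $t\,p\,\one\{e_i=e\}$ is the law of a procedure that tests $e$, makes the extra draw, walks backwards and then makes the remaining draws. Its length is $r+1$, which proves the second bound.

For the third, put $H'=H+h$ and telescope:
\[
\nabla_hp(H,\omega)=\sum_{i=1}^r\ \prod_{j<i}U_H(\sL^{(j)},e_j)\cdot(U_{H'}-U_H)(\sL^{(i)},e_i)\cdot\prod_{j>i}U_{H'}(\sL^{(j)},e_j).
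\]
In the $i$-th term, use Eq.~\eqref{eq:rev} and the identity
\[
|\sL(H)|\,(U_{H'}-U_H)(\sL,\cdot)=\sum_e\big(\one\{e\in\sL(H')\}-\one\{e\in\sL(H)\}\big)\big(\delta_e-U_{H'}(\sL,\cdot)\big).
\]
Only arcs $e$ added or deleted by $h$ contribute, and each of them determines the list $\sL^{(i)}$. This list is old, because the draws before $i$ cannot reach a new node of $h$. The first bracket is $1$ for an added arc and $-\one\{e\in H\}$ for a deleted one. Hence $t\,\nabla_hp$ is a signed sum of at most $2r|h|$ procedures, each of length at most $r+2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}

A \emph{score} is a bounded function $\psi(H,v)$ of a marked graph and one of its nodes that does not depend on the names of nodes and arcs. Put $F_\psi(G)=\E\psi(G^+,v^+)$. The series $\|\psi\|_x$ refers to the family $\psi(\cdot,v)$, over all nodes and all base graphs.

\begin{proposition}\label{prop:cum}
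If $G$ has $t$ nodes and $0<x\le1/(32r\rho)$, then
\[
\big|(T-I)^kF_\psi(G)\big|\le k!\,\Big(\frac{8r^2}{xt}\Big)^k\kappa(x)^r\,\|\psi\|_x .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: cumulants.} Consider $k$ steps of the rule and condition on their seeds, so that all measures below have finite support. Step $j$ names its new node and arcs using the index $j$. For $A\subseteq[k]$, let $\mathcal L_A$ be the law of the patch obtained by running only the steps in $A$, in increasing order, from $G$.

Let $h\oplus\omega$ be the patch obtained from $h$ by carrying out the decision that the current step makes on the transcript $\omega$. If this decision deletes an arc that $h$ added, the arc is simply removed from $h$. When $\omega$ involves only old objects and objects of $h$,
\begin{equation}\label{eq:comm}
(h+h')\oplus\omega=(h\oplus\omega)+h'.
\end{equation}

We define signed measures $\mathcal M_B$ on patches, for nonempty $B\subseteq[k]$, by recursion. If $j$ exceeds all elements of the possibly empty set $C$, put
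\begin{equation}\label{eq:M}
\mathcal M_{C\cup\{j\}}=\sum_{\sigma\in\Pi(C)}\int\sum_\omega\nabla_\sigma p(G,\omega)\ \delta_{h_\sigma\oplus\omega}\prod_{B\in\sigma}d\mathcal M_B(h_B).
\end{equation}
Here each block $B$ has its own patch $h_B$, and $h_\sigma=\sum_{B\in\sigma}h_B$ and $\nabla_\sigma=\prod_{B\in\sigma}\nabla_{h_B}$. A patch in the support of $\mathcal M_B$ has size at most $5r|B|$. It deletes at most $2r|B|$ arcs, and none if the rule is deletion-free. All families of patches below are therefore admissible, with room in the budget for one more step.

We claim that
\begin{equation}\label{eq:exp}
\mathcal L_A=\sum_{\pi\in\Pi(A)}\int\delta_{h_\pi}\prod_{B\in\pi}d\mathcal M_B(h_B).
\end{equation}
This holds for $A=\varnothing$. To append a later step $j$, draw $\omega$ from
$p(G+h_\pi,\cdot)=\sum_{\sigma\subseteq\pi}\nabla_\sigma p(G,\cdot)$.
By Eq.~\eqref{eq:comm}, the term of $\sigma$ produces the patch $(h_\sigma\oplus\omega)+h_{\pi\setminus\sigma}$. Collecting terms according to the union $C$ of the blocks of $\sigma$, and using Eq.~\eqref{eq:M}, gives Eq.~\eqref{eq:exp} for $A\cup\{j\}$.

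Write $F=F_\psi$, and define
\[
\Psi(C)=\sum_{\sigma\in\Pi(C)}\int\nabla_\sigma F(G)\prod_{B\in\sigma}d\mathcal M_B .
\]
Expand $F(G+h_\pi)=\sum_{\sigma\subseteq\pi}\nabla_\sigma F(G)$ in Eq.~\eqref{eq:exp}. For a given union $C$ of the blocks of $\sigma$, the other blocks sum to the total mass of $\mathcal L_{A\setminus C}$, which is $1$. Thus $\int F(G+h)\,d\mathcal L_A=\sum_{C\subseteq A}\Psi(C)$. The average of the left side over the seeds is $T^{|A|}F(G)$. M\"obius inversion now gives
\begin{equation}\label{eq:mob}
(T-I)^kF(G)=\E\,\Psi([k]).
\end{equation}

\emph{Step 2: loads of the cumulants.} Let $b_j$ be the largest load of $|\mathcal M_B|$ over $|B|=j$. For every test function $\chi$, the terms of Eq.~\eqref{eq:M} satisfy
\begin{equation}\label{eq:chi}
\chi(h_\sigma\oplus\omega)\le(r+1)\sum_{B\in\sigma}\chi(h_B)+\chi_0(\omega),
\end{equation}
where $\chi_0$ is chosen as follows.
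\begin{itemize}
\item For $\chi_{\sV}$ and $\chi_{\sE}$, take $\chi_0=3r/t$, since a step adds at most $2r+1$ arcs.
\item For $\chi_e$, take $\chi_0=\sum_i\one\{e_i\in\{e,\bar e\}\}$.
\item For $\chi_{\sL_v}$, take $\chi_0=\frac r{d_v(G)}\sum_i\one\{e_i\text{ is old and has head }v\}$. Indeed, the step adds at most $r$ arcs to $\sL_v$, and only if some $e_i$ has head $v$. If that arc is not old, then some $h_B$ adds $\bar e_i$ to $\sL_v$, and so $r/d_v(G)\le r\chi(h_B)$.
\end{itemize}
Exactly $d_v(G)$ old arcs have head $v$. Lemma~\ref{lem:root} therefore gives $\|p\chi_0\|_x\preceq3r^2\Theta/t$ in all three cases.

To integrate the term $\chi(h_B)$ of Eq.~\eqref{eq:chi}, freeze $h_B$, integrate over the other blocks by the third bound of Lemma~\ref{lem:root}, and then integrate $\chi(h_B)$. Since $(r+1)\cdot2r\cdot5r|B|\le20r^3|B|$, we obtain for $0\le j<k$, with $\Theta_{-1}=0$,
\[
b_{j+1}\le\frac1t\sum_{\sigma\in\Pi([j])}\big(3r^2\Theta_{|\sigma|}+20r^3j\,\Theta_{|\sigma|-1}\big)\prod_{B\in\sigma}b_{|B|}.
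\]
Let $z=xt/(8r^2)$ and $\beta_j=\sum_{i=1}^jb_iz^i/i!$. Multiply the last inequality by $z^{j+1}/(j+1)!$ and sum. The factor $j+1$ in the denominator absorbs the factor $j$. By the composition formula for exponential generating functions,
\[
\beta_{j+1}\le\frac zt\Big(3r^2\Theta(\beta_j)+20r^3\int_0^{\beta_j}\Theta(y)\,dy\Big).
\]
We have $\Theta(x)\le e^{15r\rho x}\le2$ and $20r^3x\le r^2$. So $\beta_j\le x$ implies $\beta_{j+1}\le8r^2z/t=x$. Since $\beta_0=0$, we conclude that $\beta_k\le x$.

\emph{Step 3: conclusion.} The value $F(G+h)$ is an average, over one more seed, of
\[
\sum_\omega p(G+h,\omega)\,\psi\big(G+(h\oplus\omega),v^+\big).
\]
By Eq.~\eqref{eq:comm} and Lemmas~\ref{lem:calc}(a) and~\ref{lem:root}, we have $\|F\|_x\preceq\kappa^r\|\psi\|_x$, with the budget reduced by the deletions of one step. Hence
\[
\frac{z^k}{k!}|\Psi([k])|\le\frac{z^k}{k!}\sum_{\sigma\in\Pi([k])}[F]_{|\sigma|}\prod_{B\in\sigma}b_{|B|}\le\|F\|_{\beta_k}\le\kappa(x)^r\|\psi\|_x .
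\]
Together with Eq.~\eqref{eq:mob}, this proves the proposition.
\end{proof}

Under Assumption~\ref{as:samp}, the loss averaged over the draws of the network is a score $\psi$. It is the mean of a $[0,1]$-valued function of $q$ draws, so $\|\psi\|_x\preceq\kappa^q$. Take $x=1/(32(r+q)\rho)$. Then $\kappa(x)^{r+q}\le2$, and Theorem~\ref{thm:smooth} follows. \qed

\subsection{Proof of Theorem~\ref{thm:samp}}

Proposition~\ref{prop:cum} concerns expectations. We now control the fluctuations around them. Identify a graph with its set of arcs, each recorded together with the names and marks of its endpoints. For graphs $H,H'$ and a node $u$ of $H$, let
\[
\alpha(u)=|\sL_u(H)\,\triangle\,\sL_u(H')|\,/\,d_u(H),
\]
where $\sL_u(H')=\varnothing$ if $H'$ has no node with the name and mark of $u$. A score is \emph{$(K,L)$-stable} if, for all $H,H'$ with a common node $v$,
\[
|\psi(H,v)-\psi(H',v)|\le K\sum_{l=0}^L\E\,\alpha(\gamma_l),
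\]
where $(\gamma_l)$ is the random walk on $H$ from $v$. We will use that draws from two lists $\sL,\sL'$ can be coupled to differ with probability at most $|\sL\triangle\sL'|/|\sL|$.

\begin{lemma}\label{lem:lip}
Let $\psi$ be $(K,L)$-stable with $|\psi|\le M$, and put $\Lambda=2rM+2r^2KL(L+1)$. If $G$ and $G'$ have at least $t$ nodes and $0\le j\le t/(20r^2)$, then
\[
|T^jF_\psi(G)-T^jF_\psi(G')|\le2\Lambda\,|G\triangle G'|/t .
\]
\end{lemma}

\begin{proof}
Every arc $e$ of $G$ satisfies $\mathbb P(e_i=e)\le1/t$. This is clear for draws from $\sV$ and $\sE$. It passes to later draws because it implies $\mathbb P(u_i=u)\le d_u/t$.

Couple one step from $G$ with one from $G'$, draw by draw, using the same seed and the same fresh names. By the previous paragraph, the transcripts differ with probability at most $r|G\triangle G'|/t$. If they agree, the symmetric difference is unchanged. Otherwise it grows by at most $10r$. Over $j$ steps, its expectation therefore grows by a factor of at most $(1+10r^2/t)^j\le2$. It remains to show that $|F_\psi(G)-F_\psi(G')|\le\Lambda|G\triangle G'|/t$.

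Differing transcripts contribute at most $2rM|G\triangle G'|/t$. Agreeing transcripts contribute at most $K|G\triangle G'|\sum_{l\le L}\nu_l$, where
\[
\nu_l=\max_{u\in G}\E\big[\one\{\gamma_l=u\}/d_u(G^+)\big]
\]
and $\gamma$ is the walk on $G^+$ from $v^+$. Clearly $\nu_0=0$. A node $u$ is an endpoint of some $e_i$ with probability at most $2rd_u(G)/t$, and always $d_u(G^+)\ge d_u(G)/(r+1)$. This event thus contributes at most $4r^2/t$ to the expectation. Outside it, the arcs that enter $u$ are the same $d_u(G)$ arcs as in $G$. The walk crosses each of them at step $l$ with probability at most $\nu_{l-1}$. Hence $\nu_l\le\nu_{l-1}+4r^2/t$, and $\sum_{l\le L}\nu_l\le2r^2L(L+1)/t$.
\end{proof}

\begin{lemma}\label{lem:window}
Suppose that Assumption~\ref{as:rule} holds. Let $\psi$ be as in Lemma~\ref{lem:lip}, let $0<x\le1/(32r\rho)$, and let $4k^2\le m\le xn/(32r^2)$. Then
\[
\Ext_m[\psi(G_t,v_t)]-F_\psi(G_n)=Z+b,
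\]
where $|b|\le5k2^{-k}\|\psi\|_x$ and $Z$ is $\sigma$-sub-Gaussian with
$\sigma=2kM/\sqrt m+50kr\Lambda\sqrt m/n$.
\end{lemma}

\begin{proof}
\emph{Weights.} We use the discrete Chebyshev polynomials \citep[Section~2.8]{Szego1975}
\[
\tau_i(y)=i!\,\Delta^i\Big[\binom yi\binom{y-m}i\Big],\qquad 0\le i<m,
\]
where $\Delta$ is the forward difference. They have degree $i$ and are orthogonal on $\{0,\dots,m-1\}$, with squared norms $(m+i)!/((2i+1)(m-i-1)!)$. The definition gives $\tau_i(m)=(m+i)!/m!$. Expanding the least-squares fit in this basis and telescoping,
\[
\|a\|_2^2=\sum_{i<k}(2i+1)\frac{(m+i)!\,(m-i-1)!}{m!^2}=\frac{(m+k)!\,(m-k)!}{m!^2}-1\le e^{k^2/(m-k)}-1\le\frac{2k^2}m .
\]
In particular, $1+\|a\|_1\le1+\sqrt2k\le5k/2$.

\emph{Bias.} Let $D$ be the difference in the statement. Let $t_0=n-m\ge n/2$, and let $\mathcal F_t$ be the history up to time $t$. Put $b=\E[D\mid\mathcal F_{t_0}]$ and $y(j)=T^jF_\psi(G_{t_0})$. Then
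\[
b=\sum_{j<m}a_{t_0+j+1}\,y(j)-y(m).
\]
This expression vanishes on polynomials of degree less than $k$. By Newton's formula, $y$ differs on $\{0,\dots,m\}$ from such a polynomial by at most $\binom mk\sup_j|\Delta^ky(j)|$. Since $\Delta^ky(j)=T^j(T-I)^kF_\psi(G_{t_0})$, Proposition~\ref{prop:cum} bounds this error by
\[
2\|\psi\|_x\Big(\frac{16r^2m}{xn}\Big)^k\le2^{1-k}\|\psi\|_x .
\]
Multiplying by $1+\|a\|_1$ gives the bound on $b$.

\emph{Fluctuation.} For $t_0<s\le n$, the variable $\E[D\mid\mathcal F_s]$ is an $\mathcal F_{s-1}$-measurable term plus
\[
a_s\psi(G_s,v_s)+\sum_{t>s}a_tT^{t-s-1}F_\psi(G_s)-T^{n-s}F_\psi(G_s).
\]
Given $\mathcal F_{s-1}$, any two possible values of $G_s$ differ in at most $10r$ arcs. Since $m\le t_0/(20r^2)$, Lemma~\ref{lem:lip} shows that the last expression ranges over an interval of length at most $2M|a_s|+100kr\Lambda/n$. Hoeffding's lemma, applied to each martingale increment, shows that $Z=D-b$ is $\sigma$-sub-Gaussian.
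\end{proof}

The change of measure is standard \citep[see, e.g.,][]{Hellstrom2020}. If $Z_w$ is $\sigma$-sub-Gaussian for each $w$, then $\E e^{Z_w^2/(4\sigma^2)}\le\sqrt2$. By Fubini's theorem and Markov's inequality, $\E_{W\sim P}e^{Z_W^2/(4\sigma^2)}\le2/\delta$ with probability at least $1-\delta$. On this event, the Donsker--Varadhan and Jensen inequalities give
\begin{equation}\label{eq:pb}
|\E_{W\sim Q}Z_W|\le2\sigma\sqrt{\KL(Q\|P)+\log(2/\delta)}\qquad\text{for all }Q.
\end{equation}

Under Assumption~\ref{as:samp}, each of the $q$ draws is made at the end of a random walk from $v$ of length less than $q$. Coupling the draws shows that the score is $(q,q)$-stable, so $M=1$ and $\Lambda\le6r^2q^3$. Apply Lemma~\ref{lem:window} with $x=1/(32(r+q)\rho)$, for which $\|\psi\|_x\le2$. It gives $|b|\le10k2^{-k}$ and $\sigma=O((r+q)^5k\sqrt{\rho/n})$. Eq.~\eqref{eq:pb} completes the proof. \qed

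\subsection{Proof of Theorem~\ref{thm:gcn}}

In this proof, $C$ and $C_1$ denote constants that depend only on the quantities listed in the theorem, and polynomially on $r$. The maps $\Phi_0,\dots,\Phi_{L+1}$ are bounded and Lipschitz, with a common constant $A\ge1$ of this kind. To check this for the variable $\lambda$, note that the derivative of $e^{-\lambda/2}\phi(e^{\lambda/2}y)$ has norm at most $L_\phi\|y\|_2$ almost everywhere.

The smoothed maps $\Phi_{l,\varepsilon}$ have the same two bounds, and they are uniformly within $C\varepsilon$ of the original maps. They also satisfy
\begin{equation}\label{eq:der}
\|D^j\Phi_{l,\varepsilon}\|\le A\sqrt{(j-1)!}\ \varepsilon^{1-j}\qquad(j\ge1).
\end{equation}
To see this, put one derivative on $\Phi_l$ and the others on the Gaussian density. A derivative of order $j-1$ of the standard Gaussian density in unit directions is that density times a Hermite polynomial of $L^2$ norm at most $\sqrt{(j-1)!}$.

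We establish three properties of $\psi_\varepsilon$ for $0<\varepsilon\le1$. Below, $g^{(l)}_u$ denotes the smoothed version of Eq.~\eqref{eq:rec}.

\emph{Approximation.} Averaging does not increase the maximum error over the nodes. Induction over the layers gives $|\psi_\varepsilon-\psi|\le C\varepsilon$.

\emph{Stability.} Fix $H$ and $H'$. Let $\eta_l(u)=\|g^{(l)}_u(H)-g^{(l)}_u(H')\|_2$ for common nodes $u$, and $\eta_l(u)=0$ otherwise. If $\alpha(u)>1/2$, then $\eta_l(u)\le2A\le4A\alpha(u)$. If $\alpha(u)\le1/2$, the two values of $\lambda_u$ differ by at most $2\alpha(u)$. Coupling the two draws at $u$, we get in both cases
\[
\eta_0(u)\le C\alpha(u),\qquad \eta_l(u)\le C\alpha(u)+\frac A{d_u(H)}\sum_{e\in\sL_u(H)}\eta_{l-1}(\hd(e)).
\]
In the same way, $|\psi_\varepsilon(H,v)-\psi_\varepsilon(H',v)|\le C\alpha(v)+A\eta_L(v)$. Unrolling the recursion shows that $\psi_\varepsilon$ is $(C,L)$-stable.

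\emph{Higher differences.} By Lemma~\ref{lem:calc}(b) and Eq.~\eqref{eq:der}, any family $g$ with $|g|_x\le\varepsilon/2$ satisfies $|\Phi_{l,\varepsilon}\circ g|_x\le2A|g|_x$. Let $N_l$ be the value of $|\cdot|_x$ for the family of outputs of $\Phi_{l,\varepsilon}$ in Eq.~\eqref{eq:rec}, and let $N_{-1}=0$. Suppose that $\rho x\le1/16$. By Lemmas~\ref{lem:calc}(a) and~\ref{lem:draw}, the family of inputs of $\Phi_{l,\varepsilon}$ has $|\cdot|_x$ at most
\[
\kappa N_{l-1}+(\kappa-1)(A+1)\le2N_{l-1}+10A\rho x .
\]
So $N_l\le2A(2N_{l-1}+10A\rho x)$ as long as the bracket is at most $\varepsilon/2$. By induction there is a constant $C_1\ge32r$ such that
\[
|\psi_\varepsilon|_x\le C_1\rho x\qquad\text{whenever }C_1\rho x\le\varepsilon .
\]

Now take $x_j=2^{-j}/(C_1\rho)$ and $c=1/(32r^2C_1)$, so that $m_j\le x_jn/(32r^2)$. By the three properties, $\psi^{(j)}$ is $(C,L)$-stable, and
\[
\sup|\psi^{(j)}|\le C2^{-j},\qquad \|\psi^{(j)}\|_{x_j}\le C2^{-j}.
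\]
Lemma~\ref{lem:window} applies to every level with $m_j\ge4k^2$. It gives a bias of at most $Ck2^{-k}2^{-j}$ and a sub-Gaussian parameter
\[
\sigma_j\le Ck\Big(\frac{2^{-j}}{\sqrt{m_j}}+\frac{\sqrt{m_j}}n\Big)\le Ck\,2^{-j/2}\sqrt{\frac\rho n}.
\]
Both bounds are summable in $j$.

Let $j_*$ be the last level used. The levels sum to $\psi_{2^{-j_*}}$, and $m_{j_*+1}<4k^2$. Since $\rho k^2\le n$, the error that remains is
\[
|\psi-\psi_{2^{-j_*}}|\le C2^{-j_*}\le C\rho k^2/n\le Ck\sqrt{\rho/n}.
\]
Hence, for each $w$, the difference $\widehat R(w)-R(w)$ is a $Ck\sqrt{\rho/n}$-sub-Gaussian variable plus a term of modulus at most $Ck(2^{-k}+\sqrt{\rho/n})$. Eq.~\eqref{eq:pb} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We build a rule under which the label bias follows a polynomial of degree about $\log(n/d)$ that is small until shortly before time $n$. The graphs have no edges other than loops, and the rule draws $u_1,u_2,u_3$ from $\sV$. Let $n_0=\lfloor n/2\rfloor$ and $\theta_t=n_0/t$. The integer $k\ge2$ is chosen below, and $C,C_1$ denote absolute constants.

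\emph{Step 1: producing monomials.} Each node has a type $\tau\in\{-k,\dots,k\}$. For $2\le j\le k$, put $j'=\lceil j/2\rceil$, $j''=\lfloor j/2\rfloor$ and $p_j=1/(j(j-1))$. Note that $\sum_jp_j\le1$. The rule selects $j$ with probability $p_j$. If then $|\tau(u_1)|=j'$ and $|\tau(u_2)|=j''$, the new node gets the type $-j\sgn(\tau(u_1)\tau(u_2))$. In all other cases it gets type $0$.

Define $\beta_1=1/2$ and $\beta_j=p_j\beta_{j'}\beta_{j''}/(j-1)$. Then $\beta_j\le p_j/4$ for $j\ge2$, so $\sum_j\beta_j\le1$. Since $j'j''\ge2j^2/9$, induction gives $\beta_j\ge100j^3\,200^{-j}$. The initial graph has $\lfloor\beta_jn_0\rfloor$ nodes of type $j$ for each $j\in[k]$. Its other nodes have type $0$, and all its features and labels are fixed.

Let $tZ_j(t)$ be the number of nodes of type $j$ in $G_t$ minus the number of type $-j$. It is constant for $j=1$. For $j\ge2$, its increments lie in $[-1,1]$ and have conditional mean $-p_jZ_{j'}(t)Z_{j''}(t)$. The functions $z_j(t)=\beta_j\theta_t^j$ solve the corresponding equations $(tz_j)'=-p_jz_{j'}z_{j''}$. Therefore $\eta(t)=\max_j\|Z_j(t)-z_j(t)\|_{L^2}$ satisfies
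\[
t\,\eta(t)\le2+\sqrt n+2\sum_{s=n_0}^{t-1}\eta(s)\qquad(n_0\le t\le n).
\]
The term $2$ covers the initial rounding and the comparison of a monotone sum with its integral. The term $\sqrt n$ bounds the martingale part. By Gronwall's inequality, $\eta(t)\le C/\sqrt n$.

\emph{Step 2: the labels.} Let $\mathrm{Le}_i$ be the Legendre polynomials. Let $y(\theta)$ be the affine function with $y(\theta_n)=1$ and $y(1)=-1$, and put
\[
\Xi(\theta)=\frac1{k^2}\sum_{i<k}(2i+1)\mathrm{Le}_i(y(\theta))=\sum_{j=0}^k\xi_j\theta^j .
\]
Then $\Xi(\theta_n)=1$. On $[\theta_n,1]$ we have $|\Xi|\le1$, and the mean of $\Xi^2$ is $k^{-2}$ by orthogonality. The function $\Xi^2$ has at most $2k$ monotone pieces, so
\[
\sum_{t=n_0}^{n-1}\Xi(\theta_t)^2\le Cn/k^2+2k .
\]
The absolute values of the coefficients of $\mathrm{Le}_i$ sum to at most $3^i$. Hence $\Gamma=|\xi_0|+\sum_{j\ge1}|\xi_j|/\beta_j\le C_1^k$, with $C_1\ge1$.

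Take $k=\lfloor c_1\log(n/d)\rfloor$, with $c_1$ so small that $kC_1^k\le(n/d)^{1/4}$. Take $\varepsilon=c_2k\sqrt{d/n}$ with $c_2\le1/4$. Then $\varepsilon\Gamma\le1/4$ and $k^3\le n$, and $k\ge2$ if $C_0$ is large.

The family of rules is indexed by $\sigma\in\{-1,1\}^d$. The feature of the new node is the $i$-th basis vector of $\mathbb R^d$, with $i$ uniform. Its label is $1$ with probability
\[
\frac12+\sigma_i\,\varepsilon\Big(\xi_0+\sgn(\tau(u_3))\frac{\xi_{|\tau(u_3)|}}{\beta_{|\tau(u_3)|}}\Big),
\]
where the last summand is $0$ if $\tau(u_3)=0$. The node $u_3$ is independent of $u_1,u_2$ and is not recorded in the graph. So, given the history up to time $t$ and the type and feature of $v_{t+1}$, its label is $1$ with probability $1/2+\sigma_iB_t$, where
\[
B_t=\varepsilon\Big(\xi_0+\sum_{j\ge1}\xi_jZ_j(t)/\beta_j\Big),\qquad |B_t|\le\tfrac14 .
\]
By Step 1, $\|B_t-\varepsilon\Xi(\theta_t)\|_{L^2}\le C\varepsilon\Gamma/\sqrt n\le C\varepsilon n^{-1/4}/k$. It follows that
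\[
\sum_{t=n_0}^{n-1}\E B_t^2\le\frac{C\varepsilon^2n}{k^2}=Cc_2^2d,\qquad \E|B_n-\varepsilon|\le\frac\varepsilon8 ,
\]
where the second bound holds if $C_0$ is large.

\emph{Step 3: Assouad's argument.} The law of the types and features does not depend on $\sigma$. If $\sigma$ and $\sigma'$ differ in one coordinate, the chain rule bounds the divergence between the laws of the two histories by $(C/d)\sum_t\E B_t^2\le Cc_2^2$. For small $c_2$, Pinsker's inequality makes their total variation distance at most $1/2$.

Let $\mathcal W$ consist of the one-layer ReLU GCNs with $W_1\in\{0,1\}^{1\times d}$. On our graphs they depend only on the feature of the node itself. We may assume that the learner predicts in $[0,1]$, since clipping does not increase the loss. Let $(1+\hat\sigma_i)/2$ be its mean prediction, given the history and given that the new feature is the $i$-th basis vector. Then $R(\hat f)=1/2-B_n\langle\sigma,\hat\sigma\rangle/d$, while one network in $\mathcal W$ has risk $1/2-B_n$.

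Choose $\sigma$ uniformly at random. The total variation bound gives $\E[\sigma_i\hat\sigma_i]\le1/2$ for each $i$. The expected excess risk is therefore at least
\[
\E\big[B_n(1-\langle\sigma,\hat\sigma\rangle/d)\big]\ge\frac\varepsilon2-2\,\E|B_n-\varepsilon|\ge\frac\varepsilon4 .
\]
Some $\sigma$ attains at least this average, which proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:neg}}

(a) Let all features equal $1$. Take $W_1=1$, the ReLU activation and the loss $\min(1,\max(0,2-\hat y))$. A new node with parent $u$ has output $1/2+1/\sqrt{2d_u}\le1$, so $R(w)=1$. A non-root node with exactly three children, all of them leaves, has output at least $1/5+3/\sqrt{10}>1.1$. Its loss is thus below $0.9$. For $n/4\le i\le n/2$, the node $v_i$ is of this kind in $G_n$ with probability at least $\binom{n-i}3n^{-3}(1-4/i)^n$. This is bounded below by a positive constant for large $n$, which proves (a).

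(b) Give the $n_0=\lfloor n/2\rfloor$ initial nodes a hidden flag that no later node receives. The rule draws $u_1$ from $\sV$. It gives the new node the label $1$ with probability $3/4$ if $u_1$ is flagged, and with probability $1/4$ otherwise. For the predictor $0$ and the zero-one loss, the arrival losses are independent Bernoulli variables with means $\mu_t=1/4+n_0/(2(t-1))$, and $R(w)=\mu_{n+1}$. The weighted average has variance at least $\frac3{16}\sum_ta_t^2$. Its bias is at least a constant times $\sum_ta_t(n+1-t)/n$. If the last $\lceil n^{2/3}\rceil$ arrivals carry at least half of the weight, the variance is at least a constant times $n^{-2/3}$. Otherwise the bias is at least a constant times $n^{-1/3}$. \qed

\end{document}
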